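\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{times}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Ta}{\mathcal T}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\subjclass}[1]{\bigskip\noindent\emph{2020 Mathematics Subject Classification:}\enspace#1}
\numberwithin{equation}{section}

\begin{document}

\title{Density of second order attainable targets\\ for locally controllable symmetric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a smooth symmetric control system which is small time locally controllable at every point, we prove that every smooth target with compact boundary can be approximated in $W^{2,p}$, for any $p<\infty$, by smooth targets that satisfy a first or second order attainability condition at all boundary points. The length of the Lie brackets needed to control the system plays no role. The new targets are reached from nearby points with constant controls and, if the vector fields grow at most linearly, their minimum time function is locally $1/2$-H\"older continuous. This follows from a density theorem for strict supersolutions of a degenerate elliptic equation, for which local controllability is also necessary. The result fails for $p=\infty$: near a regular point of a bracket generating system of step $s\geq3$, all smooth targets that are $C^2$ close to a small ball have H\"older exponent exactly $1/s$. The exponent $1/2$ cannot be improved in general, and an example shows that for affine systems with a drift even $C^1$ approximation can fail.
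\end{abstract}

\subjclass{Primary 93B05; Secondary 49L20, 35F21, 53C17.}

\section{Introduction}

We consider the symmetric control system
\begin{equation}\label{eqsys}
\left\{\begin{array}{l}\dot x_t=\sigma(x_t)a_t,\\ x_0\in\R^n,\end{array}\right.
\end{equation}
where the columns $\sigma_1,\dots,\sigma_m$ of $\sigma$ are $C^\infty$ vector fields and the control is measurable, with $|a_t|\leq1$. A \emph{smooth target} is a nonempty set
\begin{equation}\label{eqtarget}
\Ta=\{x:u(x)\leq0\},\qquad u\in C^\infty(\R^n),\quad \nabla u\neq0\ \mbox{ on }\{u=0\}.
\end{equation}
Let $T(x)$ be the minimum time needed to reach $\Ta$ from $x$, and $d(x)$ the distance of $x$ from $\Ta$. The target is small time locally attainable (STLA) at $\bar x\in\partial\Ta$ if $T$ is continuous at $\bar x$. The quantitative form of this property is an estimate
\begin{equation}\label{eqorder}
T(x)\leq C\,d(x)^{1/k}
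\end{equation}
near $\bar x$. When it holds around all boundary points, it propagates to local $1/k$-H\"older continuity of $T$, see \cite{bcd,bfs}.

Estimate (\ref{eqorder}) holds with $k=1$ if some $\sigma_j$ is transversal to $\partial\Ta$ at $\bar x$ (Petrov condition). For points where all the vector fields are tangent, Soravia \cite{so} showed that it holds with $k=2$ if and only if $u$ is a strict supersolution at $\bar x$ of a degenerate elliptic equation. Writing $H_fu=\nabla u\cdot f$, his condition says that the matrix $(H_{\sigma_j}H_{\sigma_i}u(\bar x))_{i,j}$ is either not symmetric or not positive semidefinite. In the first case a Lie bracket $[\sigma_i,\sigma_j]$ is transversal. In the second case a single tangent trajectory enters the target because of the way the boundary bends. If the system needs brackets of length $s\geq3$ to span $\R^n$, both may fail, and the classical theory only guarantees $k=s$.

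The second case depends on the Hessian of $u$, over which there is some freedom whenever the target is prescribed up to a tolerance. This leads to the question studied here. \emph{How much must a target be deformed in order that a condition of first or second order hold at all of its boundary points?} A generic perturbation is not enough. Points where all the short brackets are tangent are often forced by topology, and those where the second order condition fails can persist under all $C^2$ small perturbations. One can dent the boundary at such a point, but a dent tends to create new tangency points around itself, with the wrong curvature.

We show that nevertheless an arbitrarily small deformation is sufficient, provided that curvatures are measured in $L^p$ with $p<\infty$. Assume that (\ref{eqsys}) is small time locally controllable at every point. Then every smooth function without critical points can be approximated in $C^1$ and in $W^{2,p}$ by smooth functions $v$ that satisfy everywhere
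\begin{equation}\label{eqpde}
\max_{j=1,\dots,m}\max\big\{|H_{\sigma_j}v|,\;-H_{\sigma_j}^2v\big\}>0,
\end{equation}
and local controllability is necessary for this (Theorem \ref{thmmain}). Inequality (\ref{eqpde}) says that either the Petrov condition holds, or the condition of \cite{so} holds with a single vector field. Consequently every smooth target with compact boundary is arbitrarily close in $W^{2,p}$, hence in $C^{1,\theta}$ for any $\theta<1$, to one that satisfies (\ref{eqorder}) with $k=2$ and is reached from nearby points without any switch (Theorem \ref{thmtarget}). The new target can even be taken inside the old one. The constant in (\ref{eqorder}) and the neighborhood where it holds depend on the new target.

We then examine the limits of this statement. Near a regular point of step $s$, all smooth targets that are $C^2$ close to a small ball have exponent exactly $1/s$ (Theorem \ref{thmrigid}). Thus, for $s\geq3$, the best exponent available next to a small ball is $1/2$ in $W^{2,p}$ for every finite $p>n$, and it drops to $1/s$ at $p=\infty$. The Petrov condition cannot be achieved everywhere by such deformations, and neither can the transversality of a bracket of length two, so that the curvature term is indispensable (Proposition \ref{proptop}). Finally, for every $k\geq3$ we give an affine system with drift and a target, STLA at all boundary points, whose order $k$ cannot be lowered by $C^1$ small deformations that keep it STLA (Proposition \ref{propdrift}).

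The literature on attainability known to us keeps the target fixed. First order conditions are characterised by Bardi and Falcone \cite{bf}. Transversal brackets are used by Soravia \cite{so92} and by Bardi, Feleqi and Soravia \cite{bfs}, who also obtain necessary second order conditions. The geometry of the target enters the higher order conditions of Krastanov and Quincampoix \cite{kq}, Marigonda and Rigo \cite{mri} and Soravia \cite{so,so23}. Albano, Cannarsa and Scarinci \cite{acs} describe the points where $T$ is not Lipschitz continuous under H\"ormander's condition. The freedom of choosing the function is instead typical of Lyapunov theory. There Rifford \cite{ri} obtains first order decrease with semiconcave functions, which in general are not smooth, while Motta and Rampazzo \cite{mr} recover smoothness by allowing iterated brackets. Neither work concerns $C^1$ approximation of a given function. Our proof is an induction on the dimension. One of its steps is a one dimensional corrugation, a device borrowed from convex integration \cite{gr}. The negative results use privileged coordinates \cite{be} and degree arguments in the spirit of Brockett \cite{br}.

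In the following, smooth means $C^\infty$, $B_r(x)$ is a closed ball, $e_1,\dots,e_n$ is the standard basis and $r_+=\max\{r,0\}$. We write $\nu(x)$ for the outward unit normal of a target. Submanifolds are nonempty, smooth and embedded, but not necessarily closed, and a point is a submanifold of dimension zero.

Section 2 collects the preliminaries. In Section 3 we prove the density theorem for an arbitrary family of vector fields. Section 4 applies it to targets of symmetric systems and discusses its sharpness, Section 5 deals with the drift, and Section 6 contains two examples.

\section{Preliminaries}

Let $\F$ be a family of smooth vector fields on an open set $\Omega\subset\R^n$. We allow $\F$ to be infinite, since such families arise in the induction. Our controllability assumption is the following.
\begin{equation}\label{eqH}
\mbox{No submanifold of $\Omega$ of dimension less than $n$ has all $f\in\F$ everywhere tangent to it.}\tag{H}
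\end{equation}
It is inherited by open subsets, and it implies that at each point some $f\in\F$ does not vanish. It follows from H\"ormander's condition, because brackets of tangent fields are tangent. Recall that (\ref{eqsys}) is small time locally controllable at $x$ if, for all $t>0$, the points reached from $x$ within time $t$ form a neighborhood of $x$. The proof of the next lemma is Krener's argument \cite{kr}.

\begin{lem}\label{lemstlc}
The family $\{\sigma_1,\dots,\sigma_m\}$ satisfies (H) in $\R^n$ if and only if (\ref{eqsys}) is small time locally controllable at every point.
\end{lem}

\begin{proof}
Assume (H), fix $x$ and $t>0$, and let $N_0=\{x\}$. Let $N_i$ be a submanifold of dimension $i<n$ whose points are reached from $x$ within time $it$. At some point of $N_i$ some $\sigma_j$ is not tangent. Moving a small piece of $N_i$ along $\sigma_j$ for short times, we obtain $N_{i+1}$. The set $N_n$ is open. Take a control steering $x$ to a point of $N_n$. Its reverse maps a neighborhood of that point onto a neighborhood of $x$, which is thus reached within time $2nt$. Conversely, if all the $\sigma_j$ are tangent to $N$, then the trajectories starting at a given point of $N$ stay in $N$ for a fixed positive time.
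\end{proof}

All our lower bounds for $T$ come from the following observation, where we allow a smooth drift.

\begin{lem}\label{lemlower}
Consider the system $\dot x_t=\sigma_0(x_t)+\sigma(x_t)a_t$, $|a_t|\leq1$. Let $\Ta=\{v\leq0\}$ near $\bar x$, where $v$ is smooth, $v(\bar x)=0$ and $\nabla v(\bar x)\neq0$. Suppose that $v(x_t)\geq-Ct^k$ for $t\leq t_0$ along all trajectories starting at $\bar x$. Then there is $c>0$ such that
\begin{equation}\label{eqlower}
T(\bar x+h\nu(\bar x))\geq c\,h^{1/k}\quad\mbox{for all small }h>0.
\end{equation}
\end{lem}

\begin{proof}
Let $x_t$ and $y_t$ have the same control and start at $\bar x$ and $\bar x+h\nu(\bar x)$. By Gronwall's inequality $|y_t-x_t-h\nu(\bar x)|\leq C'ht$. Hence there is $t_1>0$, independent of the control, such that for $t,h\leq t_1$
$$v(y_t)\geq v(x_t)+\tfrac h2|\nabla v(\bar x)|\geq \tfrac h2|\nabla v(\bar x)|-Ct^k.$$
The right hand side is positive for $t<ch^{1/k}$.
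\end{proof}

\subsection{Strict supersolutions}

For a smooth vector field $f$ we set
$$H_fv=\nabla v\cdot f,\qquad H^2_fv=H_f(H_fv)=D^2v\,f\cdot f+\nabla v\cdot Df\,f.$$
We say that a smooth function $v$ is a \emph{strict supersolution} for $\F$ at $x$ if
\begin{equation}\label{eqsuper}
\mbox{there is $f\in\F$ such that }\quad H_fv(x)\neq0\quad\mbox{or}\quad H_f^2v(x)<0.
\end{equation}
The set of such points $x$ is open. Both (H) and (\ref{eqsuper}) are independent of the coordinates. They are also unaffected if a field is multiplied by a smooth positive function $g$, since $H^2_{gf}v=g^2H_f^2v+g\,(H_fg)\,H_fv$.

From now on $p\in[1,\infty)$ is fixed. For a function $w$ with locally Lipschitz gradient on an open set $O$ we put
$$[w]_O=\sup_O\,(|w|+|\nabla w|)+\|D^2w\|_{L^p(O)}+\operatorname*{ess\,sup}_O\,\big(\lambda_{\max}(D^2w)\big)_+,$$
where $\lambda_{\max}$ is the largest eigenvalue, and we write $[w]$ if $O=\R^n$. This quantity is subadditive and positively homogeneous. It gives a pointwise bound on the Hessian only from above, which is enough to preserve (\ref{eqsuper}).

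\begin{lem}\label{lemstab}
(i) If $\chi\in C_c^\infty(O)$ and $\chi\geq0$, then $[\chi w]\leq C[w]_O$. If $O$ is bounded and $\Phi$ is a diffeomorphism defined near $\overline O$, then $[w\circ\Phi]_O\leq C[w]_{\Phi(O)}$. The constants do not depend on $w$.

\noindent(ii) Let $v$ be a strict supersolution on a compact set $K\subset O$. There is $\delta>0$ such that $v+w$ is a strict supersolution on $K$ for all smooth $w$ with $[w]_O<\delta$.
\end{lem}

\begin{proof}
(i) Up to terms bounded by the $C^1$ norm of $w$, the two Hessians are $\chi D^2w$ and ${}^tD\Phi\,(D^2w\circ\Phi)\,D\Phi$.

(ii) By compactness there are $f_1,\dots,f_N\in\F$ and $c>0$ such that $\max_i\max\{|H_{f_i}v|,-H^2_{f_i}v\}\geq c$ on $K$. Moreover $|H_{f_i}w|\leq C[w]_O$ and $H^2_{f_i}w\leq C[w]_O$ on $K$.
\end{proof}

\section{Density of strict supersolutions}

This section is devoted to the following general result.

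\begin{thm}\label{thmmain}
Let $\F$ be a family of smooth vector fields satisfying (H) in the open set $\Omega\subset\R^n$, and let $u\in C^\infty(\Omega)$ have no critical points. Then for every $\delta>0$ there is $v\in C^\infty(\Omega)$, without critical points, which is a strict supersolution for $\F$ at every point of $\Omega$ and satisfies $[v-u]_\Omega<\delta$.

Conversely, if (H) fails, there are an open set $O\subset\Omega$ and $u\in C^\infty(O)$ without critical points which is not a uniform limit of strict supersolutions in $O$.
\end{thm}

We argue by induction on $n$. It is convenient to say that $u$ \emph{can be corrected} on a compact set $K\subset\Omega$ if for every $\delta>0$ there is $w\in C_c^\infty(\Omega)$ such that $[w]<\delta$ and $u+w$ is a strict supersolution on $K$. In the next two lemmas we write $x=(s,y)\in\R\times\R^{n-1}$ and we assume that
\begin{equation}\label{eqind}
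\begin{array}{l}
\mbox{$n\geq2$ and the first part of Theorem \ref{thmmain} holds in dimension $n-1$;}\\
\mbox{$\F$ satisfies (H) in $\Omega$ and contains the field $\partial_s$;}\quad\mbox{$u\in C^\infty(\Omega)$ has no critical points.}
\end{array}
\end{equation}
The first lemma treats functions that are convex in $s$. We flatten the function near its minimum in $s$, so that $s$ can move freely in a short interval and acts as a control for the variable $y$. This gives a system in dimension $n-1$.

\begin{lem}\label{lemconvex}
Assume (\ref{eqind}). Let $\Omega=I\times B$, with $I$ an open interval and $B\subset\R^{n-1}$ open, and suppose that $u_{ss}>0$ in $\Omega$. Then $u$ can be corrected on every compact set $K\subset\Omega$.
\end{lem}

\begin{proof}
1. \emph{Normal form.} Let $B'$ be the set of $y\in B$ such that $u_s(\cdot,y)$ has a zero $\phi(y)$. The zero is unique, and by the implicit function theorem $B'$ is open and $\phi$ is smooth. Let $K_0\subset B'$ be the projection of the compact set $K\cap\{u_s=0\}$. If it is empty, there is nothing to prove. In $I\times B'$, Taylor's formula gives
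$$u=U(y)+\tau^2,\qquad \tau=(s-\phi(y))\Big(\int_0^1(1-\lambda)\,u_{ss}\big(\phi(y)+\lambda(s-\phi(y)),y\big)\,d\lambda\Big)^{1/2},$$
where $U(y)=u(\phi(y),y)$. The function $\tau$ is smooth and $\tau_s>0$: at $s=\phi(y)$ this is clear, and elsewhere it follows from $2\tau\tau_s=u_s$. Thus $(\tau,y)$ are coordinates in $I\times B'$. In these coordinates $\partial_s$ is a positive multiple of $\partial_\tau$, so we may assume that $\partial_\tau\in\F$. Note that $U$ has no critical points, since $u$ has none on $\{\tau=0\}$.

Choose a compact neighborhood $K_1$ of $K_0$, a bounded open set $B_1\supset K_1$ and $r>0$ such that the closure of $Q=(-2r,2r)\times B_1$ lies in the range of the coordinates. The part of $K$ outside $(-r,r)\times{\rm int}\,K_1$ is compact, and there $u_s\neq0$. Let $\chi\in C_c^\infty(Q)$ be nonnegative and equal to one near $[-r,r]\times K_1$. By Lemma \ref{lemstab}, applied to $w=\chi(v-u)$, it is enough to find $v\in C^\infty(Q)$ which is a strict supersolution on $[-r,r]\times K_1$, with $[v-u]_Q$ arbitrarily small in the new coordinates.

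2. \emph{Flattening.} Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. For $0<\varepsilon<r$ define $\beta$ by
$$\beta''(\tau)=2\psi(\tau/\varepsilon),\qquad\beta(0)=\beta'(0)=0.$$
Then $\beta=0$ on $[-\varepsilon,\varepsilon]$ and $\tau\beta'(\tau)\geq0$. The function $\beta''-2$ has values in $[-2,0]$ and vanishes for $|\tau|\geq2\varepsilon$. Hence $[\beta-\tau^2]_Q\to0$ as $\varepsilon\to0$. We fix $\varepsilon$ so that this quantity is as small as we need.

3. \emph{The reduced system.} Write $f=(f^0,f')\in\R\times\R^{n-1}$ and consider in $B_1$ the family
$$\F'=\{f'(\tau,\cdot):\ f\in\F,\ |\tau|<\varepsilon\}.$$
If all of its elements are tangent to a submanifold $N\subset B_1$, then all $f\in\F$ are tangent to $(-\varepsilon,\varepsilon)\times N$. Therefore $\F'$ satisfies (H). By the induction assumption there is a strict supersolution $V$ for $\F'$ in $B_1$, with $[V-U]_{B_1}$ arbitrarily small. We put
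$$v_0(\tau,y)=V(y)+\beta(\tau),$$
so that $[v_0-u]_Q$ is arbitrarily small. Let $G$ be the open set of the points of $(-\varepsilon,\varepsilon)\times B_1$ at which $v_0$ is a strict supersolution for $\F$. We claim that $G$ meets the segment $(-\varepsilon,\varepsilon)\times\{y\}$ for every $y\in B_1$. Indeed for $|\tau|<\varepsilon$ we have
$$H_fv_0(\tau,y)=H_{f'(\tau,\cdot)}V(y),\qquad H_f^2v_0(\tau,y)=f^0\,\partial_\tau(H_fv_0)(\tau,y)+H^2_{f'(\tau,\cdot)}V(y).$$
If the segment misses $G$, then along it $H_fv_0=0$ and $H_f^2v_0\geq0$ for all $f\in\F$. In particular $\partial_\tau(H_fv_0)=0$ along the segment. The two formulas then give $H_gV(y)=0$ and $H_g^2V(y)\geq0$ for all $g\in\F'$, contrary to the choice of $V$.

4. \emph{Moving the minima into $G$.} By the claim, a finite sum of nonnegative bump functions supported in $G$ has positive integral on every segment over $K_1$. Multiplying it by a function of $y$, we obtain $\rho\in C_c^\infty(G)$ with $\int\rho(\tau,y)\,d\tau=1$ for $y\in K_1$. Define $b\in C^\infty(\R^n)$ by
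$$b_\tau(\tau,y)=-\tau-2r+4r\int_{-\infty}^\tau\rho(\lambda,y)\,d\lambda,\qquad b(0,y)=0,$$
and let $v=v_0+\kappa b$, with $\kappa>0$. We check that $v$ is a strict supersolution at $(\tau,y)\in[-r,r]\times K_1$.

If $\varepsilon\leq|\tau|\leq r$, then $b_\tau=2r\,{\rm sgn}\,\tau-\tau$ has the sign of $\tau$. Since $\tau\beta'\geq0$, we get $v_\tau\neq0$. If $|\tau|<\varepsilon$ and $(\tau,y)\notin\supp\rho$, then $v_{\tau\tau}=-\kappa<0$. Finally, on the compact set $\supp\rho\subset G$, Lemma \ref{lemstab}(ii) applies for all small $\kappa$. As $[\kappa b]_Q\to0$ for $\kappa\to0$, the proof is complete.
\end{proof}

To remove the convexity assumption we corrugate $u$. The new function is strictly convex in $s$ on thin disjoint layers, where the previous lemma applies, and strictly concave in $s$ elsewhere.

\begin{lem}\label{lembox}
Assume (\ref{eqind}). Then $u$ can be corrected on every compact set $K\subset\Omega$.
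\end{lem}

\begin{proof}
1. \emph{Corrugation.} Fix $\delta>0$ and a bounded open set $\Omega_0\supset K$ with closure in $\Omega$. Let $M=1+\max_K|u_{ss}|$. For $\alpha\in(0,1)$, put $O=\Omega_0\cap\{u_{ss}>-\alpha\}$ and choose $\gamma\in C_c^\infty(O)$ with $0\leq\gamma\leq M$ and $\gamma=M$ on $K\cap\{u_{ss}\geq-\alpha/2\}$. Then
\begin{equation}\label{eqconcave}
u_{ss}-\gamma\leq-\alpha/2\quad\mbox{on }K.
\end{equation}
Let $\mu=\gamma/(\alpha+\gamma)$, a smooth function with values in $[0,1)$. Given $\varepsilon>0$, on each slab $|t|\leq\varepsilon/2$, where $t=s-i\varepsilon$ and $i\in\mathbb Z$, we define
\begin{equation}\label{eqcorr}
z=\frac\alpha2t^2-\frac{\alpha+\gamma}2\Big(|t|-\frac{\varepsilon\mu}2\Big)_+^2=
\left\{\begin{array}{ll}
\dfrac\alpha2t^2,&|t|\leq\dfrac{\varepsilon\mu}2,\\[8pt]
\dfrac{\alpha\mu\varepsilon^2}8-\dfrac\gamma2\Big(\dfrac\varepsilon2-|t|\Big)^2,\quad&|t|\geq\dfrac{\varepsilon\mu}2.
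\end{array}\right.
\end{equation}
By the last expression, the definitions in adjacent slabs join smoothly and $z$ vanishes where $\gamma$ does. In each slab we can also write
\begin{equation}\label{eqell}
z=\frac\alpha2t^2-\frac12(\ell_1)_+^2-\frac12(\ell_2)_+^2,\qquad \ell_{1,2}=\sqrt{\alpha+\gamma}\,\Big(\pm t-\frac{\varepsilon\mu}2\Big),
\end{equation}
with $\ell_1,\ell_2$ smooth. Hence $z\in C^{1,1}(\R^n)$.

Let $A_i=\{x\in\supp\gamma:|s-i\varepsilon|\leq\varepsilon\mu(x)/2\}$ and $A=\bigcup_iA_i$. The sets $A_i$ are compact, and finitely many of them are nonempty. Keep $\alpha$ and $\gamma$ fixed and let $\varepsilon\to0$. By (\ref{eqcorr}) we have $|z|+|\nabla z|=O(\varepsilon)$, the function $z$ is smooth outside $A$, and
$$D^2z=\alpha\,e_1\otimes e_1\ \mbox{ a.e. in }A,\qquad D^2z=-\gamma\,e_1\otimes e_1+O(\varepsilon)\ \mbox{ outside }A.$$
The indicator function of $A$ converges weakly-$*$ to $\mu$, and $(1-\mu)\gamma\leq\alpha$. Therefore
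$$\int|D^2z|^p\,dx\longrightarrow\int\big(\mu\alpha^p+(1-\mu)\gamma^p\big)\,dx\leq|\Omega_0|\,(\alpha^p+\alpha M^{p-1}).$$
It follows that $\limsup_{\varepsilon\to0}[z]\leq C\alpha^{1/p}$, with $C$ independent of $\alpha$. Recalling (\ref{eqconcave}), we can fix $\alpha$ so that for all small $\varepsilon$
\begin{equation}\label{eqsmall}
[z]<\delta/2,\qquad (u+z)_{ss}\leq-\alpha/4\quad\mbox{on }K\setminus A.
\end{equation}

2. \emph{Correction of the convex layers.} Put
$$I_i=\{s:|s-i\varepsilon|<\varepsilon/2\},\qquad B_i=\{y:\overline{I_i}\times\{y\}\subset O\},\qquad u_i=u+\frac\alpha2(s-i\varepsilon)^2.$$
The sets $I_i\times B_i$ are open and disjoint, and $(u_i)_{ss}>0$ in $I_i\times B_i$. We fix $\varepsilon$ satisfying (\ref{eqsmall}) and smaller than both $\min_{\overline{\Omega}_0}|\nabla u|$ and the distance of $\supp\gamma$ from $\R^n\setminus O$. Then $u_i$ has no critical points in $I_i\times B_i$, and $A_i\subset I_i\times B_i$. For each nonempty $A_i$, Lemma \ref{lemconvex} provides $w_i\in C_c^\infty(I_i\times B_i)$ such that $u_i+w_i$ is a strict supersolution on $A_i$. We can require that $\sum_i[w_i]<\min\{\delta/2,\alpha/4\}$. Let
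$$w=z+\sum_iw_i,\qquad v=u+w.$$
Then $w\in C^{1,1}$ has compact support in $\Omega$ and $[w]<\delta$. We claim that for each $x\in K$ there are $f\in\F$ and $c>0$ such that
\begin{equation}\label{eqae}
H_fv(x)\neq0\qquad\mbox{or}\qquad H_f^2v\leq-c\ \mbox{ a.e. in a neighborhood of }x.
\end{equation}
If $x\notin A$, then $v$ is smooth near $x$ and $v_{ss}(x)\leq-\alpha/4+\sum_i[w_i]<0$, so we take $f=\partial_s$. If $x\in A_i$, then by (\ref{eqell})
$$v=u_i+w_i-\tfrac12(\ell_1)_+^2-\tfrac12(\ell_2)_+^2\quad\mbox{near }x,\qquad \ell_1(x)\leq0,\quad\ell_2(x)\leq0.$$
Thus $\nabla v(x)=\nabla(u_i+w_i)(x)$. Moreover for $\ell=\ell_1,\ell_2$ we have almost everywhere
$$H_f^2\big(\tfrac12\ell_+^2\big)={\bf 1}_{\{\ell>0\}}(H_f\ell)^2+\ell_+H_f^2\ell\;\geq\;\ell_+H_f^2\ell,$$
and the last function is continuous and vanishes at $x$. Hence (\ref{eqae}) holds with the field $f$ that satisfies (\ref{eqsuper}) for $u_i+w_i$ at $x$.

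3. \emph{Smoothing.} Let $w^\eta=w*\varphi_\eta$, where $\varphi_\eta\geq0$ is a standard mollifier. For small $\eta$ we have $w^\eta\in C_c^\infty(\Omega)$, and $[w^\eta]\leq[w]<\delta$ by convexity. As $\eta\to0$, $w^\eta\to w$ in $C^1$. Since $D^2w$ is bounded and the coefficients of $H_f^2$ are continuous, we also have $H_f^2(u+w^\eta)-(H_f^2v)*\varphi_\eta\to0$ locally uniformly. By (\ref{eqae}), each $x\in K$ thus has a neighborhood in which $u+w^\eta$ is a strict supersolution for all small $\eta$. We conclude by the compactness of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
If $n=1$, at each point some $f\in\F$ does not vanish. Then $H_fu\neq0$ there, and we take $v=u$.

Let $n\geq2$ and assume the result in dimension $n-1$. Near each point of $\Omega$ there are coordinates in which some $f\in\F$ is $\partial_s$. Hence we can cover $\Omega$ by compact sets $K_i\subset\Omega_i$, $i\geq1$, where the open sets $\Omega_i$ form a locally finite family and each of them is relatively compact in such a chart. We set $u_0=u$ and construct $u_i=u_{i-1}+w_i$, with $w_i\in C_c^\infty(\Omega_i)$ and $[w_i]<2^{-i}\delta$, such that $u_i$ has no critical points and is a strict supersolution on $K_1\cup\dots\cup K_i$. By Lemmas \ref{lembox} and \ref{lemstab}(i), we can make $u_{i-1}+w_i$ a strict supersolution on $K_i$ with $[w_i]$ arbitrarily small. If $[w_i]$ is small enough, no critical point is created, and by Lemma \ref{lemstab}(ii) the property is kept on $K_1\cup\dots\cup K_{i-1}$. The sequence $u_i$ is locally eventually constant, and its limit is the required function $v$.

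For the converse, let all $f\in\F$ be tangent to a submanifold $N$ of dimension $q<n$. Take local coordinates $(x',x'')\in\R^q\times\R^{n-q}$ in which $N=\{x''=0\}$, and let $u=x_n+|x'|^2$. Fix a small $r>0$. If $|v-u|<r^2/2$, then the minimum of $v$ on $N\cap\{|x'|\leq r\}$ is attained at a point $x$ with $|x'|<r$. The integral curve through $x$ of any $f\in\F$ stays in $N$ for small times of either sign. Hence $H_fv(x)=0$ and $H_f^2v(x)\geq0$.
\end{proof}

\section{Symmetric systems}

We now go back to system (\ref{eqsys}), with $n\geq2$. For $\F=\{\sigma_1,\dots,\sigma_m\}$, condition (\ref{eqsuper}) is inequality (\ref{eqpde}).

\begin{thm}\label{thmtarget}
Let (\ref{eqsys}) be small time locally controllable at every point, and let $\Ta=\{u\leq0\}$ be a smooth target with compact boundary. For all $p\in[1,\infty)$ and $\delta>0$ there is $w\in C_c^\infty(\R^n)$ with
$$\|w\|_{C^1}+\|w\|_{W^{2,p}}<\delta,\qquad D^2w\leq\delta I,$$
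such that $v=u+w$ defines a smooth target $\Ta'=\{v\leq0\}$ with the following properties.

\noindent(i) Inequality (\ref{eqpde}) holds at every point of $\partial\Ta'$.

\noindent(ii) There is $C>0$ such that, from every $x$ in a neighborhood of $\Ta'$, one of the constant controls $\pm e_j$ leads to $\Ta'$ within time $C\,{\rm dist}(x,\Ta')^{1/2}$.

\noindent(iii) If $\sigma$ grows at most linearly, the minimum time function of $\Ta'$ is finite and locally $1/2$-H\"older continuous in $\R^n$.

\noindent We can also require either $\Ta'\subset\Ta$ or $\Ta'\supset\Ta$.
\end{thm}

\begin{proof}
Let $\Omega$ be a bounded open neighborhood of $\partial\Ta$ in which $\nabla u\neq0$, and let $\chi\in C_c^\infty(\Omega)$ be nonnegative and equal to one near $\partial\Ta$. By Lemma \ref{lemstlc} and Theorem \ref{thmmain}, there is a strict supersolution $\tilde v$ in $\Omega$, without critical points and with $[\tilde v-u]_\Omega<\delta'$. Put $w=\chi(\tilde v-u\pm\delta')$, where the sign selects one of the two inclusions. For small $\delta'$, the bounds on $w$ follow from Lemma \ref{lemstab}(i), and the set $\{v=0\}$ lies in the interior of $\{\chi=1\}$. There $v-\tilde v$ is constant, so $\Ta'$ is a smooth target and (i) holds.

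Let $\bar x\in\partial\Ta'$. If $H_{\sigma_j}v(\bar x)\neq0$ for some $j$, then near $\bar x$ one of the controls $\pm e_j$ gives $v(x_t)\leq v(x)-ct$ for small $t$. Otherwise $H^2_{\sigma_j}v\leq-2c<0$ near $\bar x$, for some $j$. Given $x$, we choose the sign of the control $\pm e_j$ so that $\pm H_{\sigma_j}v(x)\leq0$, and we get $v(x_t)\leq v(x)-ct^2$ for small $t$. Since $v(x)\leq C\,{\rm dist}(x,\Ta')$ near $\bar x$ and $\partial\Ta'$ is compact, (ii) follows.

As the system is symmetric, reachability is an equivalence relation, and its classes are open by local controllability. Hence the minimum time is finite everywhere. For locally Lipschitz fields with at most linear growth, estimate (\ref{eqorder}) near every boundary point implies local $1/k$-H\"older continuity of the minimum time where it is finite, see \cite[Lemma 3.5]{bfs} or \cite[Chapter IV]{bcd}. This gives (iii).
\end{proof}

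\begin{rem}
By Morrey's inequality, $w$ can be taken small in $C^{1,\theta}$ for any given $\theta<1$. For small $\delta$ the two targets are diffeomorphic. Property (i) persists under $C^2$ small perturbations of $v$ and $C^1$ small perturbations of $\sigma$.

The construction also applies to a general system $\dot x_t=f(x_t,a_t)$ whose fields $f(\cdot,a)$, $a\in A$, are smooth and satisfy (H), provided that $0$ is in the relative interior of the convex hull of $f(x,A)$ for all $x$. Indeed, if no field points strictly inward at $\bar x\in\partial\Ta'$, then all of them are tangent, and so $H^2_{f(\cdot,a)}v(\bar x)<0$ for some $a$. With this constant control $v(x_t)\leq C|x-\bar x|-ct^2$. We obtain the pointwise estimate $T(x)\leq C|x-\bar x|^{1/2}$ of \cite[Theorem 3.1]{so} at every $\bar x\in\partial\Ta'$.
\end{rem}

Let $\D^k(x)$ be the span at $x$ of the iterated brackets of $\sigma_1,\dots,\sigma_m$ of length at most $k$, where the fields themselves have length one. The next statement shows that in general the exponent in Theorem \ref{thmtarget} cannot be improved. If $k\geq2$, it also shows that the theorem could not be obtained with transversal brackets in place of curvature.

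\begin{prop}\label{proptop}
Let $\Ta$ be a compact smooth target with nonzero Euler characteristic, for instance diffeomorphic to a ball. Let $\xi$ be a continuous field of unit vectors on $\Ta$ with $\xi(x)\perp\D^k(x)$, for some $k\geq1$. Then there is $\bar x\in\partial\Ta$ with $\nu(\bar x)=\xi(\bar x)$. At this point all brackets of length at most $k$ are tangent to $\partial\Ta$, and $T(\bar x+h\nu(\bar x))\geq ch^{1/2}$ for some $c>0$ and all small $h>0$.
\end{prop}

\begin{proof}
If there were no such point, the maps $\nu$ and $-\xi$ from $\partial\Ta$ to the unit sphere would be homotopic. The second one extends to $\Ta$, and so has degree zero. By Hopf's theorem \cite[\S6]{mi}, the degree of $\nu$ is the Euler characteristic of $\Ta$, a contradiction. Since $\nabla u\,\sigma(\bar x)=0$, we have $u(x_t)\geq-Ct^2$ along the trajectories from $\bar x$, and Lemma \ref{lemlower} applies.
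\end{proof}

\subsection{Deformations that are small in $C^2$}

We show that Theorem \ref{thmtarget} does not extend to $p=\infty$. Note that the class of targets in the next statement is open in the $C^2$ topology and contains all sufficiently small balls centered at $x^*$.

\begin{thm}\label{thmrigid}
Suppose that $\D^1,\dots,\D^k$ have constant dimension near $x^*$ and that $\D^k(x^*)\neq\R^n$. There are $r,L>0$ with the following property. Every smooth convex target contained in the interior of $B_r(x^*)$, whose principal curvatures are all larger than $L$, has a boundary point $\bar x$ such that, for some $c>0$,
$$T(\bar x+h\nu(\bar x))\geq c\,h^{1/(k+1)}\quad\mbox{for all small }h>0.$$
\end{thm}

\begin{proof}
1. We recall the construction of a privileged coordinate, see \cite{be}. Choose brackets $Y_1,\dots,Y_q$, $q<n$, such that for each $j\leq k$ those of length at most $j$ form a basis of $\D^j$ near $x^*$. Complete them to a local frame $Y_1,\dots,Y_n$. For $x,y$ near $x^*$, the equation
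$$x=e^{z_nY_n}\circ\dots\circ e^{z_1Y_1}(y)$$
determines $z=z(y,x)$ smoothly. In the coordinates $z(y,\cdot)$ we have
\begin{equation}\label{eqsecondkind}
H_{Y_1}^{\alpha_1}\cdots H_{Y_n}^{\alpha_n}g\,(y)=\partial_z^\alpha g\,|_{z=0}
\end{equation}
for every smooth $g$ and every multi-index $\alpha$. Each $\sigma_i$ is a combination, with smooth coefficients, of the $Y_l$ of length one. If the lengths of $Y_i$ and $Y_l$ add up to $j\leq k$, then $[Y_i,Y_l]$ is such a combination of the fields of length at most $j$ among $Y_1,\dots,Y_q$. Commuting the factors, and using induction on their number, we can therefore write any product $H_{\sigma_{i_1}}\cdots H_{\sigma_{i_j}}$, $j\leq k$, as a combination of ordered products $H_{Y_1}^{\alpha_1}\cdots H_{Y_q}^{\alpha_q}$. Since $q<n$, by (\ref{eqsecondkind}) all these products applied to $z_n(y,\cdot)$ vanish at $y$. Integrating $k+1$ times along a trajectory starting at $y$, we obtain $|z_n(y,x_t)|\leq Ct^{k+1}$ for small $t$.

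Let $\zeta(y,x)=z_n(y,x)/|\nabla_xz_n(y,y)|$ and $\xi(y)=\nabla_x\zeta(y,y)$. Then $\xi$ is a smooth field of unit vectors orthogonal to $\D^k$ on a ball $B_r(x^*)$. Choose $L>0$ such that $D_x^2\zeta(y,y)\leq LI$ on this ball.

2. Let $\Ta$ be as in the statement. By Proposition \ref{proptop}, there is $\bar x\in\partial\Ta$ with $\nu(\bar x)=\xi(\bar x)$. Let $b$ be the signed distance from $\partial\Ta$, negative inside. The function $v=b+Lb^2$ defines $\Ta$ near $\bar x$, and the eigenvalues of $D^2v(\bar x)$ are $2L$ and the principal curvatures. Hence at $\bar x$ the function $v-\zeta(\bar x,\cdot)$ vanishes with its gradient and has a positive definite Hessian. Along the trajectories from $\bar x$ we thus have $v(x_t)\geq\zeta(\bar x,x_t)\geq-Ct^{k+1}$ for small $t$, and we conclude by Lemma \ref{lemlower}.
\end{proof}

\begin{rem}\label{remjump}
Let the system be bracket generating, and let $x^*$ be a regular point of step $s\geq3$. This means that all the $\D^j$ have constant dimension near $x^*$, and that $\D^{s-1}(x^*)\neq\D^s(x^*)=\R^n$. By the Chow--Rashevskii estimate, see e.g.\ \cite[Theorem 3.2]{bfs}, (\ref{eqorder}) holds with $k=s$ for all targets near $x^*$. By Theorem \ref{thmrigid}, the exponent $1/s$ is optimal for all smooth targets that are $C^2$ close to a small ball centered at $x^*$. On the other hand, by Theorem \ref{thmtarget} and Proposition \ref{proptop}, the best exponent among the smooth targets in any small $W^{2,p}$ neighborhood of the same ball, $n<p<\infty$, is exactly $1/2$.
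\end{rem}

\section{Nonlinear affine systems}

In the presence of a drift, a target may be far from any attainable one. It is thus natural to start from a target which is STLA at all of its boundary points. Even then the order cannot always be lowered, because the drift may forbid the creation of new tangency points.

Fix $k\geq3$. In $\R^3$, with coordinates $(x,y,z)$ and $\varrho^2=x^2+y^2$, consider the system with dynamics $\sigma_0+a_1\sigma_1+a_2\sigma_2$, $|a|\leq1$, where
\begin{equation}\label{eqdrift}
\sigma_0={}^t(0,0,g),\quad g=\Big(\frac{\varrho^2}{1+\varrho^2}\Big)^k,\qquad\sigma_1={}^t(1,0,0),\qquad\sigma_2={}^t(0,1,\sin^kx).
\end{equation}
The fields are analytic and bounded, and $\sigma_1,\sigma_2$ alone satisfy H\"ormander's condition everywhere. For $\varphi\in C^\infty(\R^2)$ let $\Ta_\varphi=\{z+\varphi(x,y)\leq0\}$, and put $\varphi_0={\rm Re}\,(x+{\rm i}y)^k$.

\begin{prop}\label{propdrift}
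For system (\ref{eqdrift}), the target $\Ta_{\varphi_0}$ is STLA at every boundary point. Let $\varphi$ be smooth, with $|\nabla\varphi-\nabla\varphi_0|<1$ on the circle $\varrho=1$, and suppose that $\Ta_\varphi$ is STLA at every boundary point. Then the minimum time function of $\Ta_\varphi$ satisfies the lower bound (\ref{eqlower}) at $\bar x=(0,0,-\varphi(0,0))$.
\end{prop}

\begin{proof}
Let $v=z+\varphi$ and $P=(\varphi_x,\varphi_y+\sin^kx)$. Along trajectories
\begin{equation}\label{eqvdot}
\frac{d}{dt}v=g+P\cdot a.
\end{equation}
We have $|\nabla\varphi_0|=k\varrho^{k-1}$, while $g$ and $|\sin^kx|$ are at most $\varrho^{k-1}$. For $\varphi=\varphi_0$ it follows that $|P|>g$ when $\varrho>0$, which is the Petrov condition. From the origin, the constant control $(\cos\frac\pi k,\sin\frac\pi k)$ gives $v=-t^k+O(t^{k+1})$. This trajectory enters the interior of the target immediately, so by continuous dependence $\Ta_{\varphi_0}$ is STLA at the origin too.

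Now let $\varphi$ be as in the statement. Suppose that $P$ vanishes at a point with $\varrho>0$. By (\ref{eqvdot}), near the corresponding boundary point $v$ increases along all trajectories, and the target is not STLA there. Hence $P\neq0$ for $\varrho>0$. On the unit circle $|P-\nabla\varphi_0|<2<|\nabla\varphi_0|$, so there $P$ has the winding number of $\nabla\varphi_0$, which is $1-k$. The winding number is then $1-k$ on every circle centered at the origin. In particular each component of $P$ has at least $2(k-1)$ zeros on each of these circles.

Suppose that the first nonzero Taylor term at the origin of a component $P_i$ has degree $j$. As $\varrho\to0$, the functions $\vartheta\mapsto\varrho^{-j}P_i(\varrho\cos\vartheta,\varrho\sin\vartheta)$ converge with all derivatives to a nonzero trigonometric polynomial of degree at most $j$. The latter has at most $2j$ zeros, counted with multiplicity. By Rolle's theorem, $P_i$ has at most $2j$ zeros on small circles, so that $j\geq k-1$. Thus $|P|\leq C\varrho^{k-1}$ near the origin. The trajectories starting at $\bar x$ satisfy $\varrho\leq t$, and (\ref{eqvdot}) gives $v\geq-Ct^k$ along them. Lemma \ref{lemlower} completes the proof.
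\end{proof}

\section{Examples}

\begin{exa}
In this example the deformation is explicit. In $\R^3$ let $\varrho^2=x^2+y^2$, let $g=e^{-1/\varrho^2}$, extended by zero on the axis, and take
$$\sigma_1={}^t(1,0,-yg),\qquad\sigma_2={}^t(0,1,xg),\qquad u=z+\varrho^2.$$
Along the trajectories from the origin $\varrho\leq t$, so that $u\geq z\geq-t^2e^{-1/t^2}$. By Lemma \ref{lemlower}, the target $\{u\leq0\}$ does not satisfy (\ref{eqorder}) at the origin for any $k$. Consider instead
$$v=z+\beta(\varrho),\qquad\beta(\varrho)=\varrho^2+2\varepsilon^2e^{-\varrho^2/\varepsilon^2}.$$
Then
$$(H_{\sigma_1}v,H_{\sigma_2}v)=\frac{\beta'(\varrho)}\varrho\,(x,y)+g\,(-y,x).$$
The two terms are orthogonal, so this vector vanishes only on the axis, where $H^2_{\sigma_1}v=\beta''(0)=-2$. Hence (\ref{eqpde}) holds everywhere, and the smaller target $\{v\leq0\}$ satisfies (\ref{eqorder}) with $k=2$ near each boundary point. As $\varepsilon\to0$, $v\to u$ locally in $W^{2,p}$ for all $p<\infty$, but not in $C^2$. Observe that $\beta$ has a circle of minima. It does not produce tangency points only because $g>0$ there, and this is how controllability enters.
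\end{exa}

\begin{exa}(Chained system) In $\R^n$, $n\geq4$, let
$$\sigma_1={}^t(1,0,x_2,\dots,x_{n-1}),\qquad\sigma_2=e_2.$$
For $k\leq n-1$, the space $\D^k$ is spanned by $\sigma_1,e_2,\dots,e_{k+1}$, so every point is regular of step $n-1$. The vector $(-x_{n-1},0,\dots,0,1)$ is orthogonal to $\D^{n-2}(x)$. By Proposition \ref{proptop}, every smooth target diffeomorphic to a closed ball has a boundary point where all brackets of length at most $n-2$ are tangent. Conditions based on transversal brackets therefore give only the exponent $1/(n-1)$ for all such targets. By Remark \ref{remjump}, this is the true exponent for a small ball and for all its $C^2$ small perturbations. Yet by Theorem \ref{thmtarget} the same ball contains smooth targets, arbitrarily close to it in $C^{1,\theta}$, whose minimum time function is locally $1/2$-H\"older continuous in $\R^n$, however large $n$ is.
\end{exa}

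\end{document}
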